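# The Price of Unknown Delays in Incentivized Bandit Learning with Power-Law Self-Reinforcing User Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a multi-armed bandit in which the platform can influence users only through coupons, reviews arrive late, and users favor an arm in proportion to the $\alpha$-th power of its count of positive reviews, with $\alpha>1$. The existing policy for this model pays $O(\log T)$, and its analysis requires finite-mean delays. We determine the order of the incentive cost for general delay tails. The platform knows $T$, $\alpha$, and a nonincreasing bound $h(s)$ on the probability that a delay exceeds $s$, but not the arm-dependent delay laws. We assume $\sum_{s<\ln T}h(s)=o(\ln T)$, which holds for every fixed $h$ tending to zero. Let $m_*$ be the largest $m$ with $(m/\ln T)^{\alpha-1}\le h(m)+m^{-1/2}$. We prove that every policy with polynomially sublinear regret has expected cost of order at least
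$$\sqrt{m_*}+\sum_{s<m_*}h(s)$$
under some admissible delay laws. If coupons are strong enough relative to the ratios of the arm means, a single policy attains this order, with pseudo regret arbitrarily close to the Lai–Robbins bound. For tails $s^{-\gamma}$, the optimal cost is then a fractional power of $\log T$ whose exponent has a phase transition at $\gamma=1/2$.

## 1 Introduction

An online store cannot choose what its customers buy. It can offer coupons, wait for reviews, and let those reviews steer later customers. Zhou et al. (2022) combined these three features in one bandit model. For delays with finite means, their UCB-FDF policy has $O(\log T)$ regret and incentive cost, and delay enters both bounds through an additive term.

That result is an upper bound. It does not say whether delay really forces the platform to spend more, and it does not cover delays with infinite mean. Three questions remain:

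(1) How much of the incentive cost is forced by delay?

(2) What happens to this cost under heavy-tailed, arm-dependent delays?

(3) Must regret be sacrificed to make the cost small?

We answer them for power-law preferences with a known exponent. Two observations drive the analysis. First, the preference dynamics have an unstable equilibrium at which unpaid users sample every arm, so the platform needs to pay only for staying near it. Second, reviews in transit displace this equilibrium. The displacement caused by delays shorter than the current age of the system can be measured and corrected in advance. The displacement caused by longer delays cannot be predicted, and must be paid for when it appears.

Our contributions concern tail bounds $h$ with $\sum_{s<\ln T}h(s)=o(\ln T)$:

- **A lower bound for every such tail.** Any policy with polynomially sublinear regret has worst-case expected cost $\Omega(\sqrt{m_*}+\sum_{s<m_*}h(s))$. The second term, our main subject, is the largest admissible mean delay truncated at an effective horizon $m_*=o(\log T)$.
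- **A matching policy.** Under an explicit condition on coupon strength, our policy attains this cost, and its regret is within any prescribed factor above the Lai–Robbins bound. The tail of the delays thus affects the order of the cost but not the leading term of the regret.
- **Explicit rates.** Under the same condition, delay raises the order of the optimal cost for tails $s^{-\gamma}$ exactly when $\gamma<1/2$. We also treat logarithmic tails and delays whose scale grows with $T$.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 gives the policy and the results. The appendices contain the proofs.

## 2 Related Work

**1) Bandits with Delayed Feedback:** Joulani et al. (2013) showed that delay has an additive effect on stochastic regret. Lancewicki et al. (2021) allowed unrestricted delay laws. Manegueu et al. (2020) studied arm-dependent polynomial tails, where the index $1/2$ also appears as the point at which missing feedback overtakes sampling noise. In these models delay only withholds information. Here it also changes what users do.

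**2) Bandits with Random Preferences:** Shah et al. (2018) introduced self-reinforcing users and the idea of keeping preferences balanced during exploration. Their platform selects arms directly. Without incentives or delays, our users form a nonlinear Pólya urn, in which one arm eventually receives every pull (Davis, 1990; Khanin & Khanin, 2001). Oliveira (2005a,b) quantified the final count of the loser and the square-root window around a tie. Our clocks in Lemma 9 are a martingale version of Rubin's exponential embedding, which underlies those works.

**3) Incentivized Bandits:** Frazier et al. (2014) studied payments for exploration in a Bayesian model. For greedy users, Wang & Huang (2018) proved that $\Omega(\log T)$ compensation is needed. The closest works are Zhou et al. (2021), without delays, and Zhou et al. (2022), with finite-mean delays. Both obtain $O(\log T)$ cost, and we borrow their final self-sustaining phase. They allow any feedback function of order $x^\alpha$ and do not use the value of $\alpha$. Our results need the exact power law, and our policy uses its exponent.

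## 3 System Model

There are $K\ge2$ Bernoulli arms. Their mean vector $\mu$ belongs to the set $\mathcal M$ of vectors in $(0,1)^K$ with a unique largest coordinate $\mu^*=\mu_{a^*}$. Let $\Delta_a=\mu^*-\mu_a$. In round $t\le T$ a user pulls arm $I_t$, which the agent observes. Let $T_a(t)$ count the pulls of arm $a$, and let $x(t)=(T_a(t)/t)_a$ be the vector of shares. Throughout,
$$n=\ln T,\qquad \nu=\alpha-1,\qquad \psi(t)=(t/n)^\nu,\qquad \phi(t)=t\psi(t).$$

### 3.1 Delayed Feedback Modeling

A pull of arm $a$ in round $t$ reveals its reward, labeled by the arm, at the end of round $t+\tau$. The delay $\tau\in\{0,1,\dots,\infty\}$ is a copy of a variable $\tau_a$. All rewards and delays are independent. At time $t$, arm $a$ has $T'_a(t)$ revealed rewards with sum $S_a(t)$, and $D_a(t)=T_a(t)-T'_a(t)$ pending ones. Put $\hat\mu_a(t)=S_a(t)/T'_a(t)$.

The agent knows a nonincreasing function $h$ with values in $[0,1]$. The unknown laws belong to
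$$\mathcal D(h)=\{\mathbb P(\tau_a>s)\le h(s)\text{ for all }a\text{ and }s\ge0\}.$$
Write $A(t)=\sum_{0\le s<t}h(s)$.

**Assumption 1.** *The bound $h$ may depend on $T$, and $A(\lceil n\rceil)=o(n)$.*

### 3.2 User Preferences and Incentive Impact Modeling

Fix $\alpha>1$ and initial biases $\theta_a>0$. Without an incentive, the user in round $t+1$ chooses arm $a$ with probability
$$p_a(t+1)=\frac{(S_a(t)+\theta_a)^\alpha}{\sum_i(S_i(t)+\theta_i)^\alpha}.$$
The agent may pay $b$ to incentivize one arm $a$. The choice probabilities then become
$$\hat p_i(t)=\frac{p_i(t)+g(b,t)\mathbf 1\{i=a\}}{1+g(b,t)}.$$
In unpaid rounds $\hat p=p$. We assume $g(b,t)\ge g>1$ for a known constant $g$. The total payment through round $t$ is $B_t$.

### 3.3 Regret Modeling

We use the pseudo regret $R_T=\sum_a\Delta_aT_a(T)$. Zhou et al. (2022) also charge for rewards still in transit at time $T$. For fixed finite-mean delays, the two expected regrets differ by $O(1)$.

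A *learning policy* is one such that, for every $\mu\in\mathcal M$, there is $\eta>0$ with $\sup_{\mathcal D(h)}\mathbb E[R_T]=O(T^{1-\eta})$. It may use $T,h,\alpha,\theta$ and $g$.

## 4 Bandit Policy Design and Performance Analysis

Define
$$m_*=\max\{m\in\mathbb N:\psi(m)\le h(m)+m^{-1/2}\},\qquad \Phi=\sqrt{m_*}+A(m_*).$$
Fix $\varepsilon\in(0,1/3)$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. For $\mu\in\mathcal M$, let $x^*$ be the probability vector with $x_a^*\propto\mu_a^{-\alpha/\nu}$. Set
$$d_a=(1-2\varepsilon)\big(x_a^*\,\mathrm{kl}(\mu_a,\mu^*)\big)^\nu,\qquad v_a=\frac{x_a^*}{\nu}\Big(\sum_ix_i^*d_i-d_a\Big),$$
$$\kappa=\frac{\varepsilon}{\nu K}\,\min_ix_i^*\,\min_{a\ne a^*}d_a.$$
These are locally Lipschitz functions of $\mu$, and $\sum_av_a=0$. The vector $x^*$ is the unstable equilibrium. The direction $v$ is a tilt that lets the best arm win once the others have been sampled enough.

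Let $t_0$ be the least power of two that is at least $8\Phi$. Let $t_1$ be the largest power of two with $\phi(t_1)\le\sqrt{nm_*}$, and let $t_2=\lceil n^2\rceil$. Fix $q\in(1/2,\,g/(1+g))$ and put
$$\omega(m)=\big(1-(m_*/m)^{\nu/2}\big)_++\sqrt{\psi(m)}.$$

---

**Algorithm 1** Balancing with Delay Correction (BDC)

1. **Initialization.** Incentivize the arms cyclically for $t_0$ rounds.

2. **Balancing Phase.** Run the following epoch for $m=t_0,2t_0,\dots,t_1$.
   - At time $m$, evaluate $x^*,v,\kappa$ at $\hat\mu(m)$, obtaining $\hat x,\hat v,\hat\kappa$. If $\hat\mu(m)$ is undefined or outside $\mathcal M$, use a fixed element of $\mathcal M$.
   - Let $\hat D$ be the average of $D(t)$ over $m/2\le t<m$, and put $\hat w=\hat D-\hat x\sum_i\hat D_i$.
   - For $m\le t\le2m$, define the excess and the tolerance
   $$e(t)=x(t)-\hat x-\hat w/t-\psi(t)\hat v,\qquad \rho(t)=\hat\kappa\,\omega(m)\psi(t)+m^{-1/2}.$$
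   - Let $\sigma_m$ be the first $t\in[m,2m)$ with $\max_ae_a(t)\le\rho(t)$. The epoch *succeeds* if there is one. Otherwise set $\sigma_m=2m$.
   - For $m\le t<\sigma_m$, incentivize an arm minimizing $e_a(t)$ in round $t+1$. Pay nothing else through round $2m$.

3. **Coasting Phase.** If the last two epochs succeeded, pay nothing through round $t_2$. Otherwise skip this phase.

4. **Certification Phase.** Form the intervals
$$\{z:T'_a(t)\,\mathrm{kl}(\hat\mu_a(t),z)\le n+2\ln(1+T'_a(t))\}.$$
While none lies strictly above all the others, incentivize the arms cyclically. Then certify the arm whose interval does.

5. **Self-Sustaining Phase.** Incentivize the certified arm only when its share is below $q$.

---

Call $\mu$ *controllable* if
$$\sum_{a\ne a^*}(\mu^*/\mu_a)^{\alpha/\nu}<\frac{\alpha}{\nu}\,g\,\big(\alpha(1+g)\big)^{1/\nu}.\tag{1}$$
Every $\mu$ is controllable when $g$ is large enough. In the experiments of Zhou et al. (2022), $\alpha=2$ and $g=1.5$. The right side is then $15$, and the left side is below $4.5$ in all four product categories.

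**Theorem 1.** (Upper Bound) *Let Assumption 1 hold. For every $\mu\in\mathcal M$, BDC has $\mathbb E[R_T]=O(\ln T)$ and $\mathbb E[B_T]=O(\ln T)$. If $\mu$ is controllable, then*
$$\mathbb E[R_T]\le(1-3\varepsilon)^{-1/\nu}\sum_{a\ne a^*}\frac{\Delta_a\ln T}{\mathrm{kl}(\mu_a,\mu^*)}+O(1),\qquad \mathbb E[B_T]=O(\Phi).$$
*All bounds hold as $T\to\infty$, uniformly over $\mathcal D(h)$.*

**Theorem 2.** (Lower Bound) *Let Assumption 1 hold. For every learning policy and every $\mu\in\mathcal M$,*
$$\liminf_{T\to\infty}\ \frac1\Phi\sup_{\mathcal D(h)}\mathbb E[B_T]>0.$$

BDC is a learning policy. For controllable $\mu$, the *optimal cost*, meaning the worst-case expected payment over $\mathcal D(h)$ of the best learning policy, therefore has order $\Phi$.

**Remark 1.** At time $m$, the unpredictable disturbance to the shares has size $h(m)+m^{-1/2}$. Users amplify it by $(n/m)^\nu$ before exploration ends. It must therefore be canceled up to time $m_*$, at a cost of $mh(m)+\sqrt m$ per doubling of time. These costs sum to order $\Phi$.

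**Remark 2.** Theorem 2 does not use the value of $g(b,t)$. It holds even if a coupon forces the user's choice.

### 4.1 Arm-Dependent Delay with Heavy Tails

**Corollary 3.** *Let $\mu$ be controllable and let $h$ be fixed.*

*(a) If $h(s)\to0$, the optimal cost is $o(\ln T)$.*

*(b) If $h(s)=(1+s)^{-\gamma}$ with $\gamma>0$, the optimal cost has order $(\ln T)^\beta$, where*
$$\beta=\frac{(\alpha-1)(1-\bar\gamma)}{\alpha-1+\bar\gamma},\qquad\bar\gamma=\min\{\gamma,1/2\}.$$

*(c) If $h(s)=(\ln(e+s))^{-r}$ with $r>0$, it has order $\ln T/(\ln\ln T)^{r\alpha/(\alpha-1)}$.*

*Proof.* Part (a) follows from $\Phi\le2m_*=o(n)$, shown in Lemma 5. In (b), $m_*\asymp n^{\nu/(\nu+\bar\gamma)}$ and $\Phi\asymp m_*^{1-\bar\gamma}$. In (c), $m_*\asymp n(\ln n)^{-r/\nu}$ and $\Phi\asymp m_*h(m_*)$. ∎

For $\alpha=2$, the exponent is $1/3$ whenever $\gamma\ge1/2$, although the mean delay may be infinite. It rises to $3/5$ at $\gamma=1/4$ and tends to $1$ as $\gamma\to0$.

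### 4.2 Arm-Dependent Delay with a Growing Scale

**Corollary 4.** *Let $\mu$ be controllable, let $d=o(\ln T)$ be a positive integer, and put $\beta_0=(\alpha-1)/(2\alpha-1)$.*

*(a) For delays bounded by $d$, the optimal cost has order $(\ln T)^{\beta_0}+d$.*

*(b) For $h(s)=\min\{1,d/(1+s)\}$, it has order $(\ln T)^{\beta_0}+d\ln(\ln T/d)$.*

*Proof.* In (a), $m_*\asymp\max\{n^{2\beta_0},d\}$ and $A(m_*)\asymp d$. In (b), $m_*\asymp\max\{n^{2\beta_0},(dn^\nu)^{1/\alpha}\}$ and $A(m_*)\asymp d\ln(n/d)$. In both cases $\sqrt{m_*}=O(n^{\beta_0}+d)$. ∎

The class of delays with mean at most $d$ lies between these two classes. An additive penalty in the mean delay is thus unavoidable, and it suffices up to the logarithmic factor in (b).

## 5 Conclusion

For known power-law preferences, controllable instances and tails satisfying Assumption 1, the incentive cost of unknown delays is the mean delay truncated at $m_*$. It can be achieved with almost optimal regret. The results are asymptotic and concern expected payments. We have not determined the optimal cost when (1) fails, when $\alpha$ or $h$ is unknown, or when all arms are known to share one heavy-tailed delay law.

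## Appendix A: Preliminary Results

We take $b=1$, $a^*=1$ and $T$ large. Vector norms are maximum norms, and $m$ always denotes a power of two. Positive constants $c,C$ may change from line to line. They depend on $K,\alpha,\theta,g,q,\mu,\varepsilon$ and, in Appendix C, on the policy. They do not depend on $T$ or on the delay laws. The process continues after $T$ without incentives.

Note that $A(t)/t$ is nonincreasing and at least $h(t)$. Put $\zeta=\psi(m_*)$ and $m_0=n^{2\nu/(2\nu+1)}$.

**Lemma 5.** *We have $m_0/2\le m_*=o(n)$ and $m_*\zeta\le\Phi\le2m_*$. Moreover,*
$$h(s)+s^{-1/2}\le C\zeta\quad(s>m_*),\qquad A(s)\le\Phi+1+Cs\zeta\quad(s\ge1).$$
*Finally, $m_*=o(t_1)$, $t_1=o(n)$, and $\Phi+t_1^{5/8}+t_1\zeta=o(\phi(t_1))$.*

*Proof.* The inequality defining $m_*$ holds at $\lfloor m_0\rfloor$. By Assumption 1, it eventually fails at $\lceil\delta n\rceil$ for each $\delta>0$. Its validity at $m_*$ gives $m_*\zeta\le\Phi$, and its failure at $m_*+1$ gives the displayed bounds.

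Next, $t_1/n\asymp(m_*/n)^{1/(2\alpha)}$. Hence $\phi(t_1)\asymp\sqrt{nm_*}\gg\Phi$ and $\psi(t_1)\asymp\zeta^{1/(2\alpha)}\gg\zeta$. Also $\psi(t_1)\ge c\sqrt\zeta\ge ct_1^{-1/4}$. ∎

### A.1 Concentration

Let $(X_{a,l},\tau_{a,l})$ be the reward and delay of the $l$-th pull of arm $a$. Let $\mathcal F_t$ contain the policy's randomness and all choices, rewards and delays of rounds up to $t$, revealed or not. Define the vector martingale
$$M_a(t)=\sum_{s\le t}(\mathbf 1\{I_s=a\}-\hat p_a(s)).$$

Let $X'_{a,l}$ be the rewards of arm $a$ in order of arrival, padded with fresh variables if necessary. These are also i.i.d. Bernoulli, because a reward affects nothing before it arrives and can be drawn at that moment (cf. Joulani et al., 2013).

At most one pull occurs per round, so
$$D_a(t)\le\bar D_a(T_a(t)),\qquad\text{where }\bar D_a(j)=\sum_{l\le j}\mathbf 1\{\tau_{a,l}>j-l\}.$$
With $T_a(s)=0$ for $s\le0$, define
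$$\bar T_a(t)=\sum_{i\ge0}\mathbb P(\tau_a=i)\,T_a(t-i),$$
$$\xi(t)=\max_a\big(|S_a(t)+\theta_a-\mu_a\bar T_a(t)|+|T'_a(t)-\bar T_a(t)|\big).$$

Let $\mathcal W_k$ be the event that the following hold for all $a$, all $i\ge k$ and all $0\le j\le i$:

- (W1) $|\sum_{l\le j}(X_{a,l}-\mu_a)|\le i^{5/8}$, and likewise for $X'$;
- (W2) $\bar D_a(j)\le A(i)+i^{5/8}$;
- (W3) $\xi(i)\le i^{5/8}$ and $|M(i)-M(j)|\le i^{1/8}\sqrt{i-j}$.

Finally, put
$$Q(m)=1+\frac1{\sqrt m}\Big(\max_{a,\,j\le m}\Big|\sum_{l\le j}(X'_{a,l}-\mu_a)\Big|+\max_{m\le t\le2m}|M(t)-M(m)|+\frac1m\sum_{m/2\le t<2m}\xi(t)\Big).$$

**Lemma 6.** *For every policy, $\mathbb P(\mathcal W_k^c)\le Ce^{-ck^{1/4}}$. Each moment of $Q(m)$ is bounded uniformly in $m$.*

*Proof.* The variable $\bar D_a(j)$ is a sum of $j$ independent indicators, with mean at most $A(j)$. For fixed $t$,
$$S_a(t)-\mu_a\bar T_a(t)=\sum_{s\le t}\mathbf 1\{I_s=a\}\big(X_s\mathbf 1\{\tau_s\le t-s\}-\mu_a\mathbb P(\tau_a\le t-s)\big),$$
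where $X_s,\tau_s$ belong to round $s$. This is a sum of bounded martingale differences, as is $T'_a(t)-\bar T_a(t)$. Apply the maximal Azuma–Hoeffding inequality, with a union bound for $\mathcal W_k$ and Minkowski's inequality for $Q$. ∎

**Lemma 7.** *Let $J_t\ge0$ be adapted, with $\sum_tJ_t^2\le V^2$ for a constant $V$. The martingale $L(t)=\sum_{s\le t}(J_s-\mathbb E[J_s\mid\mathcal F_{s-1}])$ satisfies $\mathbb P(\sup_t|L(t)|>zV)\le3e^{-z/2}$.*

*Proof.* Take $\lambda=\pm1/(2V)$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the process $\exp(\lambda L(t)-\lambda^2\sum_{s\le t}J_s^2)$ is a supermartingale. Apply its maximal inequality. ∎

### A.2 The Effect of Delay on the Equilibrium

Let $P_a(y)=(\mu_ay_a)^\alpha/\sum_i(\mu_iy_i)^\alpha$. Since $\mu_a^\alpha(x_a^*)^\nu$ does not depend on $a$, we have $P(x^*)=x^*$.

Put $U(t)=t(x(t)-x^*)$, with $U(t)=0$ for $t\le0$, and $U^*(t)=\max_{s\le t}|U(s)|$. Define
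$$\lambda_a(t)=\mathbb E\min\{\tau_a,t\},\qquad w_a(t)=x_a^*\Big(\lambda_a(t)-\sum_ix_i^*\lambda_i(t)\Big),$$
$$U^\circ(t)=\alpha t^\alpha\sum_{i\ge t}w(i)\,i^{-\alpha-1},\qquad Y(t)=U(t)-U^\circ(t).$$
The deterministic path $U^\circ$ is the displaced equilibrium. Its value at time $t$ depends on the delay laws beyond $t$.

With $\bar U_a(t)=\sum_i\mathbb P(\tau_a=i)U_a(t-i)$, we have
$$\bar T_a(t)=x_a^*(t-\lambda_a(t))+\bar U_a(t).\tag{2}$$
For an interval $I$ of integers, $\sum_{s\in I}(U_a(s-i)-U_a(s))$ telescopes to at most $2\min\{i,|I|\}$ terms. If $|I|\le2m$ and $\max I\le t$, it follows that
$$\Big|\sum_{s\in I}(\bar U(s)-U(s))\Big|\le CA(m)U^*(t).\tag{3}$$

**Lemma 8.** *For every policy and $m\le s\le t\le2m$:*

*(a) $|p(t+1)-P(x(t))|\le C(A(t)+\xi(t))/t$.*

*(b) $|w(m)|\le CA(m)$ and $|U^\circ(t)-w(m)|\le C(mh(m)+1)$.*

*(c)* $\displaystyle\Big|\frac{Y(t)}{t^\alpha}-\frac{Y(s)}{s^\alpha}\Big|\le\frac C{m^\alpha}\Big(B_t-B_s+Q(m)\sqrt m+\frac{(U^*(t)+A(m))^2}m\Big).$

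*Proof.* We have $p(t+1)=P(y)$ with $y_a=(S_a(t)+\theta_a)/(\mu_at)$. Also $0\le T_a(t)-\bar T_a(t)\le A(t)$. The map $P$ is bounded, and Lipschitz near the simplex, which proves (a).

For (b), use $\lambda_a(m)\le A(m)$, the bound $|w(i)-w(m)|\le C(i-m)h(m)$ for $i\ge m$, and $\alpha t^\alpha\sum_{i\ge t}i^{-\alpha-1}=1+O(1/t)$.

For (c), let $\Pi z=z-x^*\sum_az_a$. Taylor expansion near $x^*$, and boundedness elsewhere, give
$$P(y)=x^*+\alpha\Pi(y-x^*)+O(|y-x^*|^2).$$
By (2) and $\xi(i)\le Ci$,
$$p(i+1)=x^*+\frac\alpha i\big(\Pi\bar U(i)-w(i)\big)+O(E_i),\qquad E_i=\frac{1+\xi(i)}i+\frac{(U^*(i)+A(i))^2}{i^2}.$$
Now $U(i+1)-U(i)=M(i+1)-M(i)+\hat p(i+1)-x^*$ and $\Pi U=U$. The definition of $U^\circ$ cancels the term $w(i)$, leaving
$$\frac{Y(i+1)}{(i+1)^\alpha}-\frac{Y(i)}{i^\alpha}=\frac{M(i+1)-M(i)+(\hat p-p)(i+1)+\frac\alpha i\Pi(\bar U(i)-U(i))+O(E_i)}{(i+1)^\alpha}.$$
Sum over $s\le i<t$. The term $\hat p-p$ vanishes in unpaid rounds. Use summation by parts for the martingale term and, together with (3), for the term $\bar U-U$. ∎

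### A.3 Clocks

On $\mathcal W_m$, the most pulled arm has $S_a(t)\ge\mu_at/K-A(t)-2t^{5/8}$ for $t\ge m$. Put $\delta_0=\min_a\mu_a/(2K)$. If $m$ is large and $A(m)\le\delta_0m$, then
$$\Sigma(t):=\sum_a(S_a(t)+\theta_a)^\alpha\ge ct^\alpha\qquad(t\ge m).\tag{4}$$

Let $V_a(t)=\sum_{l\le T_a(t)}X_{a,l}$ count all successes, revealed or not. When $V_a(t)\ge1$, define the *clock*
$$Z_a(t)=\nu(\mu_ax_a^*)^\nu\sum_{j\ge V_a(t)}j^{-\alpha}.$$
On $\mathcal W_k$, whenever $T_a(t)\ge k$ and $k$ is large,
$$Z_a(t)=(x_a^*/T_a(t))^\nu\big(1+O(T_a(t)^{-3/8})\big).\tag{5}$$

**Lemma 9.** *Fix $c_0\in(0,1)$ and let $k=\lceil c_0m\rceil$. There are martingales $L_a(t)$, $t\ge m$, starting from zero, such that*
$$\mathbb P\big(\sup_t|L_a(t)|>zm^{-\nu-1/2}\big)\le3e^{-cz}.$$
*On $\{\min_aV_a(m)\ge k\}$, for $m\le s\le t$,*
$$Z_a(s)-Z_a(t)=\sum_{i=s}^{t-1}\ell(i)(1+r_a(i))+L_a(t)-L_a(s)+O(m^{-\alpha}(B_t-B_s)).\tag{6}$$
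*Here $\ell(i)=\nu\mu_a^\alpha(x_a^*)^\nu/\Sigma(i)$ is the same for every arm, and $1+r_a=((S_a+\theta_a)/V_a)^\alpha$.*

*Let $\mathcal L_m$ be the event that $\sup_{a,t}|L_a(t)|\le m^{-\nu-3/8}$. If also $\mathcal W_k\cap\mathcal L_m$ holds, $m$ is large and $A(m)\le\delta_0m$, then for all arms $a,a'$,*
$$\big|(Z_a-Z_{a'})(t)-(Z_a-Z_{a'})(s)\big|\le Cm^{-\alpha}\big(A(m)+m^{5/8}+B_t-B_s\big).\tag{7}$$

*Proof.* Apply Lemma 7 to the decrements of $Z_a$ made after time $m$ while $V_a\ge k$. Their squares sum to at most $Ck^{-2\nu-1}$. The conditional mean of the decrement in round $i+1$ is
$$\nu\mu_a^\alpha(x_a^*)^\nu V_a(i)^{-\alpha}\hat p_a(i+1),$$
which gives (6).

For (7), (W1) and (W2) give $|r_a|\le C(D_a+\theta_a)/V_a\le C(A(m)+m^{5/8})/m$. By (4), $\sum_{i\ge m}\ell(i)\le Cm^{-\nu}$. Subtract the two instances of (6). ∎

## Appendix B: Proof of Theorem 1

Let $\mathcal G=\mathcal W_{\lceil\sqrt\Phi\rceil}\cap\mathcal L_{t_1}$, taking $c_0=\min_a\mu_ax_a^*/8$ in Lemma 9. Then $\mathbb P(\mathcal G^c)\le Ce^{-n^c}$. Let $\mathcal S$ be the event that the last two epochs succeed.

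An incentivized arm is chosen with probability above $1/2$. Thus $T_a(t_0/2)\ge ct_0$ on $\mathcal G$, by (W3). Lemma 5 gives $h(t_0/2)\le1/4+o(1)$. Hence $\bar T_a(t_0)\ge ct_0$, and so $T'_a(t_0)\ge ct_0$. By (W1), on $\mathcal G$,
$$\sup_{t\ge t_0}|\hat\mu(t)-\mu|=o(1).\tag{8}$$
In every epoch, (W2) gives $|\hat w|\le C(A(m)+m^{5/8})$. Also $\sum_ae_a(t)=0$, so an incentivized arm always has $e_a(t)\le0$.

### B.1 The Balancing Phase

**Lemma 10.** *If $\mu$ is controllable, then $\mathcal G\subseteq\mathcal S$ and $\mathbb E[B_{2t_1}\mathbf 1_{\mathcal G}]\le C\Phi$.*

*Proof.* We work on $\mathcal G$.

**Step 1: withholding a coupon reduces a share.** Let $H$ be the left side of (1). For $x$ in the simplex with $x_a>0$, put $r=(1-x_a)/x_a$. Hölder's inequality gives
$$\sum_{i\ne a}(\mu_ix_i)^\alpha\ge\mu_a^\alpha(1-x_a)^\alpha H^{-\nu},\qquad\text{so}\qquad\frac{P_a(x)}{x_a}\le\frac{1+r}{1+r^\alpha H^{-\nu}}.$$
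The minimum of $g-r+(1+g)H^{-\nu}r^\alpha$ over $r\ge0$ is $g-(\nu/\alpha)H(\alpha(1+g))^{-1/\nu}$, which is positive by (1). The upper bound on $P_a(x)/x_a$ is therefore below $1+g$, and it vanishes as $r\to\infty$. For some $\eta>0$,
$$P_a(x)/(1+g)\le(1-\eta)x_a\qquad\text{for all }a,x.\tag{9}$$

**Step 2: the length of a correction.** Let $\delta>0$ be small. Until it is fixed in Step 3, constants do not depend on it. By Lemma 5 and (8), for $C_\delta\Phi\le m\le t_1$, each of
$$(A(2m)+m^{5/8})/m,\qquad\psi(2m),\qquad|\hat\mu(m)-\mu|$$
is at most $\delta$. In these epochs, the target $x(t)-e(t)$ is within $C\delta$ of $x^*$ and moves by at most $C\delta/m$ per round. Also $\rho\le C\delta$.

If $m\le i<\sigma_m$ and $e_a(i)>0$, some other arm is incentivized. By (9) and Lemma 8(a), there is $c_1>0$ such that
$$e_a(i+1)-e_a(i)\le\frac{M_a(i+1)-M_a(i)}{i+1}-\frac{2c_1}m.$$
By (W3) and summation by parts, the martingale terms over $[s,t)$ total at most
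$$Cm^{-7/8}\sqrt{t-s}\le c_1(t-s)/m+Cm^{-3/4}.$$
Start from time $m$, or just after the last time that $e_a$ was nonpositive. This gives, for $m\le t\le\sigma_m$,
$$e_a(t)\le\big(e_a(m)-c_1(t-m)/m\big)_++Cm^{-3/4}.\tag{10}$$
Put $\Gamma_m=m(\max_ae_a(m)-\rho(m))$. The tolerance is nondecreasing in $t$ and at least $m^{-1/2}$. Applying (10) at $\sigma_m-1$ when $\sigma_m>m$, we obtain
$$\sigma_m-m\le C(\Gamma_m+m^{1/4})_+.\tag{11}$$

**Step 3: all later epochs succeed.** Write $u(m)=\max_a(x_a(m)-x_a^*)$. For small $\delta$, (10) shows that an epoch succeeds if $u(m)\le c_1/2$. It also shows that a failed epoch has
$$u(2m)\le\max\{u(m)-c_1/2,\;c_1/2\}.$$
Thus one of a bounded number of consecutive epochs succeeds.

In a successful epoch, $|e(\sigma_m)|\le K\rho(\sigma_m)$, so $|U(\sigma_m)|\le C\delta m$. Lemma 8(a), (W3) and Gronwall's inequality give
$$|U(t)|\le C\big(|U(\sigma_m)|+A(m)+m^{5/8}\big)\qquad(\sigma_m\le t\le2m).\tag{12}$$
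Hence $|x(2m)-x^*|\le C\delta$, and the next epoch succeeds if $\delta$ is small. Fix such a $\delta$.

It follows that every epoch with $m\ge C\Phi$ succeeds and starts with $\min_aT'_a(m)\ge cm$. This includes the last two epochs, since $\Phi=o(t_1)$. The earlier rounds cost $O(\Phi)$. In the remaining epochs,
$$|\hat\mu(m)-\mu|\le C\min\{m^{-3/8},\,Q(m)m^{-1/2}\}.\tag{13}$$

Put $y(m)=\Phi+m^{5/8}+m\zeta+\phi(m)$. Success and (13) give $|U(\sigma_m)|\le Cy(m)$, and (12) extends this bound to $[\sigma_m,2m]$. By (11), the next correction lasts at most $Cy(m)$ rounds. Since $U$ moves by at most one per round,
$$U^*(2m)\le Cy(m)\qquad(m\le t_1).\tag{14}$$

**Step 4: only the unpredictable delay is paid for.** By (2),
$$D_a(t)=x_a^*\lambda_a(t)+U_a(t)-\bar U_a(t)+O(\xi(t)).$$
Average this over $[m/2,m)$. There $|\lambda_a(t)-\lambda_a(m)|\le mh(m/2)$. Equations (3), (13) and (14) give $|\hat w-w(m)|\le C\,\mathcal R(m)$, where
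$$\mathcal R(m)=Q(m)\sqrt m+mh(m/2)+y(m)^2/m.$$
With Lemma 8(b), this yields throughout the epoch
$$t\,e(t)=Y(t)-\phi(t)v+O(\mathcal R(m)),\qquad t\rho(t)=\kappa\omega(m)\phi(t)+O(\mathcal R(m)).$$
At $t=\sigma_m$, success therefore implies
$$Y_a(t)/\phi(t)\le v_a+\kappa\omega(m)+C\,\mathcal R(m)/\phi(m).$$
Lemma 8(c) carries this inequality to $t=2m$, with a larger $C$. Consequently, for $m<t_1$,
$$\Gamma_{2m}\le C(\mathcal R(m)+\mathcal R(2m))-\kappa\big(\omega(2m)-\omega(m)\big)\phi(2m).$$

We have $y(m)^2/m\le C(\Phi^2/m+m^{1/4}+m\zeta^2+m\psi(m)^2)$. The subtracted term is at least
$$cm\psi(m)^{3/2}+cm\zeta(m/m_*)^{\nu/2}\mathbf 1\{m\ge m_*\}.$$
Its first part absorbs $Cm\psi(m)^2$, because $\psi(t_1)\to0$. Write $\tilde Q=Q(m)+Q(2m)$. By (11), epoch $2m$ costs at most
$$C\frac{\Phi^2}m+\Big(C\big(\tilde Q\sqrt m+mh(m/2)+m\zeta^2\big)-cm\zeta(m/m_*)^{\nu/2}\mathbf 1\{m\ge m_*\}\Big)_+.$$

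The first terms sum to $O(\Phi)$ over $m\ge t_0$. For $m\le4m_*$, the expectations of the second terms sum to
$$O(\sqrt{m_*}+A(m_*)+m_*\zeta^2)=O(\Phi).$$
For $m>4m_*$, Lemma 5 bounds the second term by $m\zeta(C\tilde Q-c(m/m_*)^{\nu/2})_+$. All moments of $\tilde Q$ are bounded, so its expectation is at most $Cm\zeta(m_*/m)^2$. These sum to $O(m_*\zeta)=O(\Phi)$. ∎

### B.2 The Coasting Phase

Write $\mathrm{kl}_a=\mathrm{kl}(\mu_a,\mu_1)$.

**Lemma 11.** *For every $\mu\in\mathcal M$, on $\mathcal G\cap\mathcal S$ no payment is made after round $2t_1$, and*
$$T_a(T)\le(1-3\varepsilon)^{-1/\nu}n/\mathrm{kl}_a\qquad(a\ne1).$$

*Proof.* Let $m=t_1$ and $\sigma=\sigma_m$. Success of epoch $m/2$ and (8) give $T_a(m)\ge x_a^*m/3$. Thus $V_a(m)\ge c_0m$ and $|\hat\mu(m)-\mu|\le Cm^{-3/8}$.

Success of epoch $m$, Lemma 5 and $\omega(m)\le1+o(1)$ now give
$$-(K-1)\kappa-o(1)\le\frac{x_a(\sigma)-x_a^*}{\psi(\sigma)}-v_a\le\kappa+o(1).$$
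By (5),
$$Z_a(\sigma)=\sigma^{-\nu}\big(1-\nu(x_a(\sigma)-x_a^*)/x_a^*+o(\psi(\sigma))\big).$$
Since $\nu(v_1/x_1^*-v_a/x_a^*)=d_a$, the choice of $\kappa$ gives, at $t=\sigma$,
$$\big|n^\nu(Z_a-Z_1)(t)-d_a\big|\le\varepsilon d_a+o(1).\tag{15}$$
By (7) and Lemma 5, (15) persists until another payment is made.

As $Z_1\ge0$, equations (5) and (15) imply the claimed upper bound on $T_a(t)$ during this period. In particular, $T_1(t)\ge qt$ for all such $t\ge t_2$, and $Z_1(t_2)=o(n^{-\nu})$. The other side of (15) then gives
$$T_a(t_2)\ge(1-\varepsilon)^{-1/\nu}n/\mathrm{kl}_a.$$

By (W2), $T'_a(t_2)\sim T_a(t_2)$. The confidence threshold is $(1+o(1))n$. Hence each suboptimal interval lies below a fixed number smaller than $\mu_1$, while the interval of arm 1 shrinks to $\mu_1$. Arm 1 is certified at time $t_2$ without payment. Its share never falls below $q$, so no further payment occurs. ∎

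### B.3 The Certification and Self-Sustaining Phases

Let $\mathcal C$ be the event that every interval contains its mean at all times. These are intervals of the type used by Garivier & Cappé (2011). Chernoff's bound for the sequences $X'$ gives
$$\mathbb P(\mathcal C^c)\le2K\sum_{j\ge1}e^{-n}(1+j)^{-2}\le2K/T.$$
Put $N(t)=t-T_1(t)$ and $\Xi=N(T)+B_T\le2T$.

**Lemma 12.** *For every $\mu\in\mathcal M$, $\mathbb E[\Xi\mathbf 1_{\mathcal C\cap\mathcal S^c}]\le Cn$ and $\mathbb E[\Xi^2\mathbf 1_{\mathcal C}]\le Cn^4$.*

*Proof.* Certification starts at $s=2t_1$ on $\mathcal S^c$, and at $s=t_2$ on $\mathcal S$. Fix either case and an integer $k\ge C\max\{s,n\}$. It suffices to show that $\Xi\le Ck$ on $\mathcal C$, outside an event of probability $Ce^{-ck^{1/4}}$. We may assume $k<T$ and work on $\mathcal W_k$.

If cyclic incentives were still running at time $k$, (W2) and (W3) would give $T'_a(k)\ge ck$ for every arm. By (W1) and Pinsker's inequality, the intervals would already be separated. So arm 1 is certified by time $k$.

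Suppose $N(t)\ge k$. Write $z=N(t)/t$ and $\pi_t=\mathbb P(I_{t+1}\ne1\mid\mathcal F_t)$. If $z>1-q$, arm 1 is incentivized, so $\pi_t\le1/(1+g)<1-q$. If $z\le1-q<1/2$, then (W1) and (W2) give
$$\sum_{a\ne1}(S_a+\theta_a)\le(1+o(1))\mu_1N,\qquad S_1\ge(1-o(1))\mu_1T_1.$$
In this case $\pi_t\le(1+o(1))z^\alpha/(z^\alpha+(1-z)^\alpha)$. In both cases, for some $\eta>0$,
$$\pi_t\le\min\{(1-\eta)z,\;Cz^\alpha\}.\tag{16}$$

Apply Lemma 7 to the jumps $\mathbf 1\{I_{t+1}\ne1,\,N(t)\ge k\}/N(t)$, whose squares sum to at most $2/k$. Outside probability $3e^{-c\sqrt k}$, whenever $N(t)\ge k$,
$$\ln\frac{N(t)}k\le1+\sum_{k\le i<t}\frac{\pi_i}{N(i)}\mathbf 1\{N(i)\ge k\}.$$
The first bound in (16) yields $N(t)\le Ck(t/k)^{1-\eta}$. The second bound then shows that the sum is at most
$$C\sum_{i\ge k}i^{-1}(i/k)^{-\eta\nu}\le C.$$
Thus $N(T)\le Ck$. A payment after time $k$ requires $N(t)>(1-q)t$, so $B_T\le Ck$ as well. ∎

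*Proof of Theorem 1.* Lemma 12 and the Cauchy–Schwarz inequality give
$$\mathbb E[\Xi\mathbf 1_{\mathcal G^c}]\le Cn^2\,\mathbb P(\mathcal G^c)^{1/2}+2T\,\mathbb P(\mathcal C^c)=O(1).$$
For general $\mu$, use Lemma 11 on $\mathcal G\cap\mathcal S$ and Lemma 12 on $\mathcal S^c$. Together with $R_T\le\Xi$ and $t_1=o(n)$, they give the logarithmic bounds. For controllable $\mu$, we have $\mathcal G\subseteq\mathcal S$, and Lemmas 10 and 11 give the sharper bounds. ∎

## Appendix C: Proof of Theorem 2

Fix a learning policy and $\mu$. We first show that a cheap learning policy must stay close to the equilibrium.

**Lemma 13.** *Consider a subclass of $\mathcal D(h)$ with tail bound $h'$, and put $A'(t)=\sum_{s<t}h'(s)$. Let $m_1\le m_2$ be powers of two with $m_1\to\infty$, $m_2=o(n)$ and $A'(m_1)\le\delta_0m_1$. Suppose $\mathbb E[B_T]=o(m_1)$ uniformly over the subclass. With probability $1-o(1)$, uniformly over the subclass, the following hold for all $a$, all $m\in[m_1,m_2]$ and all $t\in[m,2m]$:*
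$$T_a(T)\ge cn,\qquad V_a(m)\ge c_0m,\qquad|U(t)|\le C\big(\phi(m)+A'(m)+m^{5/8}+B_T\big).$$
*The constants $c,c_0,C$ do not depend on the subclass.*

*Proof.* For the first bound we use the change of measure of Lai & Robbins (1985). For $a\ne1$, raise $\mu_a$ to a value in $(\mu_1,1)$, obtaining $\mu'$. The event $\{T_a(T)<cn\}$ is determined by the other randomness and the first $\lceil cn\rceil$ rewards of arm $a$. Its probability under $\mu$ is therefore at most $C^{\lceil cn\rceil}$ times its probability under $\mu'$. The latter is $O(T^{-\eta})$ by the learning property. Choose $c$ small. For $a=1$, use Markov's inequality.

For the second bound, fix a small $c_2>0$. Count the pulls of $a$ made after time $m$ while $T_a<2c_2m$. By (4), their conditional probabilities sum to at most
$$B_T+C(2c_2m+\theta_a)^\alpha\sum_{t\ge m}t^{-\alpha}\le B_T+Cc_2^\alpha m.$$
By Lemma 7, the count exceeds this by at most $Cm^{3/4}$, simultaneously for all $m\ge m_1$, with probability $1-o(1)$. Since $T_a(T)\ge cn>2c_2m$, the count is at least $2c_2m-T_a(m)$. Choose $c_2$ with $Cc_2^\nu<1/2$. As $B_T=o(m_1)$ with probability $1-o(1)$, we get $T_a(m)\ge c_2m$. Then (W1) gives $V_a(m)\ge c_0m$.

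Finally, $Z_a(T)\le Cn^{-\nu}$, and all the events $\mathcal L_m$ with $m\ge m_1$ hold with probability $1-o(1)$. Apply (7) between $t$ and $T$, and then (5). Since $T_a(t)\asymp m$, this gives
$$|T_a(t)/x_a^*-T_{a'}(t)/x_{a'}^*|\le C\big(\phi(m)+A'(m)+m^{5/8}+B_T\big).$$
The $x^*$-weighted average of the numbers $T_a(t)/x_a^*$ is $t$, so the bound on $U$ follows. ∎

### C.1 The Cost of Sampling Noise

We claim that, with zero delays,
$$\liminf_{T\to\infty}\mathbb E[B_T]/\sqrt{m_0}>0.\tag{17}$$
Otherwise, along a subsequence, we can choose $m\to\infty$ with $m=o(m_0)$ and $\mathbb E[B_T]=o(\sqrt m)$. Apply Lemma 13 with $m_1=m_2=m$. With probability $1-o(1)$, we have $r_a=O(1/m)$ in (6) and
$$Z_a(T)\le Cn^{-\nu}=Cm_0^{-\nu-1/2}=o(m^{-\nu-1/2}).$$
Define
$$\Lambda=m^{\nu+1/2}(L_1-L_2)(T),\qquad\Lambda'=m^{\nu+1/2}(Z_1-Z_2)(m),$$
with $\Lambda'=0$ if the clocks are undefined. Equations (4) and (6) give $\Lambda-\Lambda'\to0$ in probability.

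The variable $\Lambda'$ is $\mathcal F_m$-measurable, while $\mathbb E[\Lambda\mid\mathcal F_m]=0$. By Lemma 9, $\Lambda$ has bounded fourth moments. Let $\chi$ clip its argument to $[-1,1]$. Then
$$\mathbb E[\Lambda\chi(\Lambda)]=\mathbb E[\Lambda(\chi(\Lambda)-\chi(\Lambda'))]\to0.$$
Thus $\Lambda\to0$ in probability, and hence $\mathbb E[\Lambda^2]\to0$.

Now consider an unpaid round in $(m,2m]$, on the event $\min_aV_a(m)\ge c_0m$. With probability at least $c$, arm 1 has a success and its clock falls by at least $cm^{-\alpha}$. With probability at least $1-\mu_1$, no clock moves. The increment of $L_1-L_2$ therefore has conditional variance at least $cm^{-2\alpha}$. The expected number of such rounds is $(1-o(1))m$, so $\mathbb E[\Lambda^2]\ge c$. This contradiction proves (17).

### C.2 The Cost of Delay

Suppose that $\sup_{\mathcal D(h)}\mathbb E[B_T]=o(\Phi)$ along a subsequence. By (17), $\sqrt{m_0}=o(\Phi)$. The inequality $m_*^\alpha n^{-\nu}\le\Phi$ from Lemma 5 gives
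$$\sqrt{m_*}\le\big(\Phi\,(\sqrt{m_0})^{2\alpha-1}\big)^{1/(2\alpha)}=o(\Phi).$$
Thus $A(m_*)\sim\Phi$. We reach a contradiction by hiding one bit in the delay law at each time scale, in the manner of Assouad (1983).

**Step 1: the delay laws.** Fix a small $\delta\in(0,\delta_0)$. The constants $c,C$ below do not depend on $\delta$. Let $\bar m$ be the largest power of two not exceeding $\delta m_*$. Let $\tau'$ have tail
$$h'(s)=\min\{h(s),\delta\}\mathbf 1\{s<\bar m\},$$
and put $\Phi'=\mathbb E[\tau']$. Then $\delta^2A(m_*)/2\le\Phi'\le\Phi$. So both $\sqrt{m_*}$ and the expected payment are $o(\Phi')$.

For large $T$ we have $\zeta\le\delta$, and hence $\zeta\le\min\{h(m_*),\delta\}+m_*^{-1/2}$. It follows that
$$\phi(\bar m)\le\delta^\nu\bar m\zeta\le\delta^\nu(\Phi'+\sqrt{m_*})\le2\delta^\nu\Phi'.\tag{18}$$

Let $\mathcal J$ be the set of powers of two in $[\Phi'/(8\delta),\bar m/2]$, and put $q_m=\mathbb P(2m\le\tau'<4m)$. Since $\mathbb P(\tau'>0)\le\delta$, values of $\tau'$ below $2\min\mathcal J$ contribute at most $\Phi'/2$ to its mean. Therefore
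$$\sum_{m\in\mathcal J}mq_m\ge\Phi'/8.\tag{19}$$

For $\iota\in\{1,2\}^{\mathcal J}$, give arm 1 the delay $\iota_mm$ with probability $q_m$, for each $m\in\mathcal J$, and delay zero otherwise. Give all other arms delay zero. These laws have tails at most $h'$, so they belong to $\mathcal D(h)$. They satisfy $A'(t)\le\min\{\delta t,\Phi'\}$. We apply Appendix A with $h'$ in place of $h$.

**Step 2: a cheap policy tracks the displaced equilibrium.** Apply Lemma 13 with $m_2=t_1$ and with $m_1$ the least power of two that is at least $\Phi'$. For $t\le m_1$, use $|U(t)|\le t$. For each $\iota$, we obtain an event $\mathcal H$ of probability $1-o(1)$, uniformly in $\iota$, on which
$$U^*(2m)\le C(\Phi'+m^{5/8}+\phi(m))\qquad(m\le t_1).$$
In particular, $|Y(t_1)|\le C\phi(t_1)$, by Lemmas 5 and 8(b).

For $m\in\mathcal J$, sum Lemma 8(c) over the blocks $[k,2k]$, where $k$ runs through the powers of two in $[m,t_1)$. On $\mathcal H$,
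$$|Y(m)|\le C\phi(m)+C\sum_k\Big(\frac mk\Big)^\alpha\Big(B_{2k}-B_k+Q(k)\sqrt k+\frac{\Phi'^2}k+\phi(k)\psi(k)\Big).$$
Here $(m/k)^\alpha\phi(k)=\phi(m)$ and $\sum_k\psi(k)\le C$. Take expectations and sum over $m\in\mathcal J$. Each payment receives bounded total weight, because $\sum_{m\le k}(m/k)^\alpha\le C$. By (18),
$$\begin{aligned}\sum_{m\in\mathcal J}\mathbb E_\iota[|Y(m)|\mathbf 1_{\mathcal H}]&\le C\Big(\phi(\bar m)+\mathbb E_\iota[B_T]+\sqrt{m_*}+\frac{\Phi'^2}{\min\mathcal J}\Big)\\&\le\big(C(\delta^\nu+\delta)+o(1)\big)\Phi'.\end{aligned}\tag{20}$$

**Step 3: no policy can track it.** Fix $m\in\mathcal J$, and change $\iota_m$ from 1 to 2. A reward with delay $m$ or $2m$ arrives after round $m$. The law of $U(m)$ is therefore unchanged.

However, $\lambda_1(i)$ does not decrease for any $i$, and it increases by $mq_m$ for all $i\ge2m$. Since $w_1=x_1^*(1-x_1^*)\lambda_1$, the number $U_1^\circ(m)$ increases by at least $2cmq_m$. No value of $U_1(m)$ lies at distance less than $cmq_m$ from both versions of $U_1^\circ(m)$. So the probabilities of $\{|Y(m)|\ge cmq_m\}$ under the two laws sum to at least one.

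Average over $\iota$, sum over $m$, and use (19):
$$2^{-|\mathcal J|}\sum_\iota\sum_{m\in\mathcal J}\mathbb E_\iota[|Y(m)|\mathbf 1_{\mathcal H}]\ge\Big(\frac12-o(1)\Big)c\sum_{m\in\mathcal J}mq_m\ge c'\Phi',$$
where $c'>0$ does not depend on $\delta$. For small $\delta$, this contradicts (20). Theorem 2 follows. ∎
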